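# Kernel Mappings that Keep the Full Margin on All but an ε Fraction of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Vempala showed how to turn a black-box kernel and unlabeled examples into a short list of explicit features. If the target has margin $\gamma$ under the kernel, their features separate all but an $\varepsilon$ fraction of the data with margin $\gamma/4$. Their argument can reach margin $(1-\eta)\gamma$, but its bounds on the dimension and on the number of examples then grow as $1/\eta^2$.

We show that the margin need not shrink at all. From $\tilde O(1/(\varepsilon\gamma^2))$ unlabeled examples we construct $O(1/(\varepsilon\gamma^2))$ features that, with high probability, keep the margin $\gamma$ itself and add at most $\varepsilon$ to the error. This holds for every kernel and distribution, and for all targets simultaneously. A further random projection gives margin $(1-\eta)\gamma$ in dimension $O(\eta^{-2}(\gamma^{-2}\log\frac1\varepsilon+\log\frac1\delta))$ with probability $1-\delta$, from a number of examples independent of $\eta$. The construction takes polynomial time in exact arithmetic, allowing a polynomial dependence on the bit length of the kernel values.

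Among mappings with this guarantee that are computed from kernel values at sampled landmarks, our number of landmarks is optimal up to a constant, and our number of examples is optimal up to logarithms. For $\gamma=1/3$, keeping the full margin requires dimension $\Omega(1/\varepsilon)$.

## 1 Introduction

A kernel $K(x,y)=\phi(x)\cdot\phi(y)$ is useful for a learning problem when the target has a large margin $\gamma$ in the $\phi$-space. Balcan, Blum and Vempala [2] showed that such a kernel can be replaced by a few explicit features, without computing $\phi$. They draw $n=O(\frac1\varepsilon[\frac1{\gamma^2}+\log\frac1\delta])$ unlabeled examples, which we call *landmarks*, and project $\phi(x)$ onto their span. They then apply a random projection, as in [1], to dimension $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$. With probability $1-\delta$, a fixed target has error at most $\varepsilon$ at margin $\gamma/2$ after the first step. Their main theorem gives the same error at margin $\gamma/4$ after the second.

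These features thus give up both an $\varepsilon$ fraction of the data and a part of the margin. We ask whether the second loss is needed. One might expect so: a short list of features can only approximate the kernel, and an arbitrarily small perturbation can affect every example that lies exactly on the margin.

Our main result is that the loss can be avoided. For any $\eta\in[0,1)$, including $\eta=0$, we use

$$N=O\Big(\frac1{\varepsilon\gamma^2}\,\log^5\frac1\varepsilon\,\log\frac1{\varepsilon\gamma\delta}\Big)\tag{1}$$

unlabeled examples to produce a mapping into dimension

$$d=O\Big(\min\Big\{\frac1{\varepsilon\gamma^2},\ \frac1{\eta^2}\Big[\frac1{\gamma^2}\log\frac1\varepsilon+\log\frac1\delta\Big]\Big\}\Big).\tag{2}$$

With probability $1-\delta$, every target that has error $\alpha$ at margin $\gamma$ under the kernel has error at most $\alpha+\varepsilon$ at margin $(1-\eta)\gamma$ under the mapping. The table compares the bounds for constant $\delta$, omitting constant factors.

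| | Margin | Dimension | Landmarks | Targets |
|---|---|---|---|---|
| [2, Theorem 1] | $\gamma/2$ | $1/(\varepsilon\gamma^2)$ | $1/(\varepsilon\gamma^2)$ | one |
| [2, Theorem 3] | $\gamma/4$ | $\gamma^{-2}\log\frac1\varepsilon$ | $1/(\varepsilon\gamma^2)$ | one |
| Argument of [2], retuned | $(1-\eta)\gamma$ | $\eta^{-2}\gamma^{-2}\log\frac1\varepsilon$ | $1/(\eta^2\varepsilon\gamma^2)$ | one |
| Theorem 3 here | $(1-\eta)\gamma$ | $\eta^{-2}\gamma^{-2}\log\frac1\varepsilon$ | $1/(\varepsilon\gamma^2)$ | all |
| Theorem 1 here | $\gamma$ | $1/(\varepsilon\gamma^2)$ | $1/(\varepsilon\gamma^2)$ | all |

There are two costs relative to [2]. The landmarks are selected from a sample that is larger by the logarithmic factors in (1), and the time to select them depends on the bit length of the kernel values.

Later work on preserving margins also has bounds that diverge as $\eta\to0$. Paul et al. [16] use a dimension of about $\eta^{-2}$ times the rank of the data. The closest recent result is that of Bangachev, Bresler, Kogan and Polyanskiy [4]. For $p$ explicitly given vectors, they preserve margin $(1-\eta)\gamma$ for all targets in dimension $O(\eta^{-4}\gamma^{-2}\log p)$. Work on the Nyström method, such as [10, 15], bounds the error in the kernel matrix or the excess risk, and this does not give exact margins. We know of no earlier bound for $\eta=0$ that is polynomial in $1/\varepsilon$ and $1/\gamma$, even for the existence of a mapping.

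*Outline of results:* Section 3 contains the main idea. Removing a part of each vector $\phi(x)$ shortens it, and this raises its normalized margin. If the removed parts point in sufficiently many directions, we show that this gain pays for all the damage done by removing them. The condition we need is a one-sided form of Forster's radial isotropy [13], imposed on what the mapping discards. Section 4 shows how to meet the condition using unlabeled examples. Section 5 adds the random projection and proves the main theorem. Section 6 gives lower bounds, and Section 7 lists open problems.

*The form of the mapping:* The first mapping of [2] is obtained from a Cholesky factorization of the landmarks' kernel matrix. Ours is obtained in the same way after adding a nonnegative diagonal matrix. Adding a multiple of the identity is a familiar regularization (see, e.g., [12]). Here each landmark has its own diagonal entry, and the work lies in choosing the landmarks and these entries.

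## 2 Notation and Definitions

Examples come from a distribution $D$ on a space $X$. The map $\phi$ takes values in a separable real Hilbert space. As in [2], margins are cosines of angles, so we normalize the kernel to have $|\phi(x)|=1$. We make the usual measurability assumptions. Throughout, $0<\gamma\le1$ and $0<\varepsilon,\delta\le1/2$, and $C$ denotes a sufficiently large absolute constant, not always the same one.

A *labeling* of $D$ is any distribution $P$ on $X\times\{-1,1\}$ with marginal $D$. A unit vector $v$ *has margin $\gamma$* on $(x,\ell)$ under a map $F$ if
$$F(x)\ne0\quad\text{and}\quad \ell\,v\cdot F(x)\ge\gamma|F(x)|.$$
Let $\operatorname{err}_\gamma(v,F,P)$ be the probability that this fails. We call $F$ **$(\gamma,\varepsilon,\eta)$-faithful** if for every labeling $P$, every $\gamma'\in[\gamma,1]$ and every unit vector $w$, there is a unit vector $v$ with
$$\operatorname{err}_{(1-\eta)\gamma'}(v,F,P)\le\operatorname{err}_{\gamma'}(w,\phi,P)+\varepsilon .$$

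A *direction map* is a map $u$ on $X$ whose values are unit vectors or zero. For a positive semidefinite operator $Q$, put
$$u^Q(x)=\frac{Q^{1/2}u(x)}{|Q^{1/2}u(x)|},\qquad\text{with }0/0=0.$$
For a finite measure $\nu$ on $X$ and $\lambda>0$, define the *excess*
$$\operatorname{exc}(u,\nu,\lambda)=\min\Big\{\int(1-g)\,d\nu\ :\ g:X\to[0,1],\ \int g\,uu^{T}d\nu\preceq\lambda I\Big\}.$$
This is the least mass that must be deleted so that no direction has second moment above $\lambda$. Such programs and their duals are standard in robust estimation [7]. The minimum exists by weak compactness in $L^2(\nu)$.

The excess depends on $u$ only through the inner products $u(x)\cdot u(y)$. It is nonincreasing in $\lambda$ and nondecreasing in $\nu$, and multiplying both $\nu$ and $\lambda$ by $c>0$ multiplies it by $c$. We identify a sample with its counting measure.

Running time counts kernel calls, Gaussian draws, and exact arithmetic operations, including comparisons and square roots. Let $\sigma$ be the least eigenvalue of any nonsingular principal submatrix of the sample's kernel matrix. *Polynomial time* means polynomial in $N$ and $\log(1/\sigma)$. If the kernel values before normalization are $b$-bit rationals, determinant bounds give $\log(1/\sigma)\le\operatorname{poly}(N,b)$. None of our other bounds involves $\sigma$.

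## 3 A mapping that keeps the full margin

We consider maps equivalent to $(I-Q)^{1/2}\phi$, where $0\preceq Q\preceq I$. The discarded part of $\phi(x)$ is $Q^{1/2}\phi(x)$, and its direction is $\phi^Q(x)$. The next lemma needs no bound on the length of the discarded part.

**Lemma 1.** *Let $0\preceq Q\preceq I$ satisfy $\operatorname{exc}(\phi^Q,D,\lambda)\le\mu$, and let $F$ satisfy $F(x)\cdot F(y)=\phi(x)^T(I-Q)\phi(y)$. For every labeling $P$, every $\gamma\in(0,1]$ and every unit $w$, there is a unit $v$ with*
$$\operatorname{err}_\gamma(v,F,P)\le\operatorname{err}_\gamma(w,\phi,P)+\mu+2\lambda/\gamma^2 .$$

*Proof.* Put $q(x)=\phi(x)^TQ\phi(x)$ and $b(x)=1-q(x)/2$. Then $b\ge1/2$ and $b\ge\sqrt{1-q}=|F|$. Let $g$ attain the excess, and let $G=\{(x,\ell):\ell\,w\cdot\phi(x)\ge\gamma\}$. We maximize the soft-margin dual objective
$$\Psi(a)=2\,\mathbb E[ab]-\big|\mathbb E[a\ell F]\big|^2$$
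over functions $a(x,\ell)$ with $0\le a\le g\mathbf 1_G/\lambda$. A maximizer exists, because $\Psi$ is concave and continuous and the domain is weakly compact in $L^2(P)$.

For a feasible $a$, let $z=\mathbb E[a\ell\phi]$. Since $a$ is supported on $G$, we have $|z|\ge w\cdot z\ge\gamma\,\mathbb Ea$. For every unit vector $y$, Cauchy–Schwarz gives
$$(y\cdot Q^{1/2}z)^2=\big(\mathbb E[a\ell\sqrt q\;y\cdot\phi^Q]\big)^2\le\mathbb E[aq]\;\mathbb E\big[a\,(y\cdot\phi^Q)^2\big]\le\mathbb E[aq],$$
where the last step uses $a\le g/\lambda$. Hence $|Q^{1/2}z|^2\le\mathbb E[aq]$, and
$$\Psi(a)=2\,\mathbb Ea-\mathbb E[aq]-|z|^2+|Q^{1/2}z|^2\le2\,\mathbb Ea-\gamma^2(\mathbb Ea)^2\le1/\gamma^2.\tag{3}$$

Now let $a$ be a maximizer, and put $v_0=\mathbb E[a\ell F]$. Since $\Psi(a)\ge\Psi(0)=0$, (3) gives $\mathbb Ea\le2/\gamma^2$. Scaling $a$ down cannot increase $\Psi$, so $\mathbb E[ab]\ge|v_0|^2$. Therefore $|v_0|^2\le\Psi(a)\le1/\gamma^2$.

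Let $B$ be the part of $G$ on which $\ell\,v_0\cdot F<b$. The gradient of $\Psi$ at $a$ is $2(b-\ell\,v_0\cdot F)$, so $a=g/\lambda$ almost everywhere on $B$. It follows that
$$\Pr[B]\le\mathbb E[1-g]+\lambda\,\mathbb Ea\le\mu+2\lambda/\gamma^2.$$
On $G\setminus B$ we have $\ell\,v_0\cdot F\ge b>0$ and $b\ge|F|\ge\gamma|v_0||F|$. So $v=v_0/|v_0|$ has margin $\gamma$ there. If $v_0=0$, then $G\setminus B$ is empty and any unit vector will do. ∎

To be usable, $Q$ must be accessible through the kernel. Given vectors $z_1,\dots,z_n$ and weights $\omega\in[0,\infty]^n$, define the *residual operator* $\operatorname{Res}(z;\omega)$ by
$$y^T\operatorname{Res}(z;\omega)\,y=\min_\beta\Big\{\Big|y-\sum_i\beta_iz_i\Big|^2+\sum_i\beta_i^2/\omega_i\Big\}.\tag{4}$$
Weight $0$ forces $\beta_i=0$, and weight $\infty$ removes the penalty. This operator lies between $0$ and $I$. If $\Pi$ projects onto the orthogonal complement of the vectors of infinite weight, then solving the least-squares problem gives
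$$\operatorname{Res}(z;\omega)=M^{-1}\Pi,\qquad M=I+\sum_{\omega_i<\infty}\omega_i(\Pi z_i)(\Pi z_i)^T.\tag{5}$$
Here $M$ commutes with $\Pi$, and $I-\operatorname{Res}(z;\omega)=(I-\Pi)+(I-M^{-1})$.

Take $z_i=\phi(x_i)$ for landmarks $x_i$, and suppose the weights are nonzero and the vectors of infinite weight are linearly independent. Then the matrix $(K(x_i,x_j))_{i,j}+\operatorname{diag}(1/\omega_i)$ is positive definite. Factor it as $U^TU$, and define
$$F(x)=(U^T)^{-1}\big(K(x,x_1),\dots,K(x,x_n)\big)^T.\tag{6}$$
Minimizing the quadratic in (4) shows that $F(x)\cdot F(y)=\phi(x)^T(I-Q)\phi(y)$ for $Q=\operatorname{Res}(z;\omega)$. (With no landmarks, take $F=0\in\mathbb R$.) The mapping of [2] is the case in which all weights are infinite.

## 4 Choosing the weights

By Lemma 1, we want a residual operator with few landmarks whose excess at level $\varepsilon\gamma^2/4$ is at most $\varepsilon/2$. We build it in rounds. Each round draws a fresh sample and corrects the operator so that the sample has no excess at a slightly higher level. When the current excess is small, the correction has small trace and can be approximated using few examples. It therefore generalizes well enough to halve the excess under $D$.

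In this section, $0<\theta\le1/2$ and $\kappa=1/(1-\theta)$, so $1+\theta\le\kappa\le2$. Call $Q$ and $Q'$ *$\kappa$-close* if $aQ\preceq Q'\preceq\kappa aQ$ for some $a>0$. This relation is symmetric.

We use a theorem of Cohen, Nelson and Woodruff [9, Section 4], which extends [5]. If $\sum_i a_ia_i^T$ has norm at most $1$ and trace at most $r$, then one can find in polynomial time numbers $s_i\ge0$, of which $O((1+r)/\theta^2)$ are nonzero, such that $\|\sum_i(s_i-1)a_ia_i^T\|\le\theta/3$.

**Lemma 2.** *(a) If $Q$ and $Q'$ are $\kappa$-close, then $\operatorname{exc}(u^{Q'},\nu,\kappa\lambda)\le\operatorname{exc}(u^Q,\nu,\lambda)$.*

*(b) Let $Q=\operatorname{Res}(z;\omega)$ and $r=\operatorname{tr}(I-Q)$. In polynomial time one can find $\tilde\omega$ with $O((1+r)/\theta^2)$ nonzero entries such that $\operatorname{Res}(z;\tilde\omega)$ is $\kappa$-close to $Q$. Its vectors of infinite weight are linearly independent.*

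*Proof.* (a) Scaling $Q$ does not change $u^Q$, so assume $Q\preceq Q'\preceq\kappa Q$. The linear map $B:Q^{1/2}y\mapsto Q'^{1/2}y$ is well defined and has norm at most $\sqrt\kappa$. Also $u^{Q'}(x)=c(x)Bu^Q(x)$ with $0\le c(x)\le1$. So any $g$ feasible for $u^Q$ at level $\lambda$ is feasible for $u^{Q'}$ at level $\kappa\lambda$.

(b) Use (5). Keep a basis of the vectors of infinite weight; it has at most $r$ elements. For the finite weights put $a_i=\sqrt{\omega_i}M^{-1/2}\Pi z_i$. Then $\sum_i a_ia_i^T=I-M^{-1}$ has norm at most $1$ and trace at most $r$. The weights $\tilde\omega_i=s_i\omega_i$ give $(1-\theta/3)M\preceq\tilde M\preceq(1+\theta/3)M$. The ratio of these two factors is at most $\kappa$. ∎

The next lemma makes the correction on a sample. Its iteration is modeled on Tyler's fixed-point equation [19] and on leverage-score reweighting [8]. As in [11], subspaces that contain too many points are treated separately.

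**Lemma 3.** *Let $u_1,\dots,u_m$ be unit or zero vectors, and let $L>0$. Suppose $g\in[0,1]^m$ satisfies $\sum_i g_iu_iu_i^T\preceq LI$ and $\sum_i(1-g_i)\le k$. Then one can find $t\in[0,\infty]^m$ such that $R=\operatorname{Res}(u;t)$ satisfies*
$$\sum_iu_i^R(u_i^R)^T\preceq\kappa^3L\,I\qquad\text{and}\qquad\operatorname{tr}(I-R)\le\frac k{\theta L}.$$

*Proof.* Give the zero vectors weight $0$ and ignore them. Choose an index set $J$ maximizing $|J|-\kappa L\operatorname{rank}(u_J)$, and give it infinite weights. Let $\Pi$ project onto the complement of its span, and put $v_i=\Pi u_i$. Comparing $J$ with $\emptyset$ and with $J\cup Z$ gives
$$\operatorname{rank}(u_J)\le\frac{|J|}{\kappa L},\qquad|Z|\le\kappa L\operatorname{rank}(v_Z)\quad\text{for all $Z$ disjoint from $J$}.\tag{7}$$

For $i\notin J$, start with $t_i=0$, and maintain
$$M=I+\sum_{i\notin J}t_iv_iv_i^T,\qquad\rho_i=v_i^TM^{-1}v_i=u_i^TRu_i,\qquad h_i=g_i+\kappa^2Lt_i.$$
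By (7), $v_i\neq0$, so $0<\rho_i\le1$. While some $i\notin J$ has $h_i\rho_i<1/\kappa$, increase $t_i$ so that $h_i$ equals the value $1/\rho_i$ had before the increase. The numbers $\rho_i$ never increase, so $h_i\rho_i\le1$ at all times. Thus
$$t_i\rho_i\le\frac{1-g_i\rho_i}{\kappa^2L},\qquad\text{and by (7),}\qquad\sum_{i\in Z}t_i\rho_i\le\frac{\operatorname{rank}(v_Z)}\kappa\quad\text{for all $Z$ disjoint from $J$}.\tag{8}$$

The process stops. Each update makes $h_i$ at least $1$ and at least $\kappa$ times its old value. Suppose the set $Z$ of indices updated infinitely often is nonempty. Then the nonzero eigenvalues of $A=\sum_{i\in Z}t_iv_iv_i^T$ tend to infinity, while $M\preceq A+cI$ for a fixed $c$. So
$$\sum_{i\in Z}t_i\rho_i=\operatorname{tr}(AM^{-1})\ge\operatorname{tr}\big(A(A+cI)^{-1}\big)\to\operatorname{rank}(v_Z)>0,$$
contradicting (8).

When it stops, $1/\rho_i\le\kappa h_i$ for all $i\notin J$. Hence
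$$\sum_{i\notin J}\frac{v_iv_i^T}{\rho_i}\preceq\kappa\big(LI+\kappa^2L(M-I)\big)\preceq\kappa^3L\,M.$$
We have $u_i^R=M^{-1/2}v_i/\sqrt{\rho_i}$ for $i\notin J$ and $u_i^R=0$ for $i\in J$, so the first claim follows.

For the second, put $r=\operatorname{tr}(I-R)$, and set $\rho_i=u_i^TRu_i=0$ for $i\in J$. By (7) and (8),
$$r=\operatorname{rank}(u_J)+\sum_{i\notin J}t_i\rho_i\le\frac1{\kappa L}\sum_i(1-g_i\rho_i).$$
The last sum equals $\sum_i(1-g_i)+\sum_ig_iu_i^T(I-R)u_i$, which is at most $k+Lr$. So $(\kappa-1)Lr\le k$, and $\kappa-1\ge\theta$. ∎

We now compare the excess on a sample with the excess under its distribution, first for a fixed map.

**Lemma 4.** *Fix a direction map $u$ and a probability distribution $\nu$, and let $S$ consist of $m$ independent draws from $\nu$.*

*(a) For $t>0$, with probability at least $1-e^{-\theta t}$,*
$$\operatorname{exc}(u,S,m\lambda/\kappa)\ge(m/\kappa)\operatorname{exc}(u,\nu,\lambda)-t.$$
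*This also holds if $\nu$ is uniform on a finite multiset and $S$ is drawn without replacement.*

*(b) Suppose $\operatorname{exc}(u,\nu,\lambda)\le\mu$, $\lambda\le\mu$ and $m\lambda\ge C\theta^{-2}\ln(m/\delta)$. Then $\operatorname{exc}(u,S,\kappa m\lambda)\le2m\mu$ with probability at least $1-\delta$.*

*Proof.* (a) For every finite measure $\nu$,
$$\operatorname{exc}(u,\nu,\lambda)=\sup_Y\Big\{\int\min(1,u^TYu)\,d\nu-\lambda\operatorname{tr}Y\Big\},\tag{9}$$
where $Y$ ranges over positive semidefinite operators of finite rank. To see this, apply the minimax theorem to $\int(1-g+g\,u^TYu)\,d\nu-\lambda\operatorname{tr}Y$. This expression is affine in each variable and weakly continuous in $g$, which ranges over a weakly compact convex set.

Fix $Y$ and put $f=\min(1,u^TYu)$. Since $0\le f\le1$, we have $\mathbb Ee^{-\theta f}\le\exp(-\theta\,\mathbb Ef/\kappa)$. By Markov's inequality, $\sum_{x\in S}f(x)\ge(m/\kappa)\mathbb Ef-t$ with probability at least $1-e^{-\theta t}$. Sampling without replacement can only decrease the exponential moment used here [14, Theorem 4]. Now apply (9) to $S$ with this $Y$, and let $Y$ approach the supremum for $\nu$.

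(b) Let $g$ attain the excess. By the scalar Chernoff bound, $\sum_S(1-g)\le2m\mu$ except with probability $e^{-m\mu/3}$.

The intrinsic matrix Chernoff bound [18, Theorem 7.2.1] implies the following. If $0\preceq X_i\preceq I$ are independent, $\sum_i\mathbb EX_i\preceq B$, and $b=\|B\|\ge1/\theta$, then
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|>(1+\theta)b\Big]\le2\,\frac{\operatorname{tr}B}b\,e^{-\theta^2b/3}.$$
Apply it to the values of $g\,uu^T$ on $S$. Take for $B$ the sum of their means, with its top eigenvalue raised to $m\lambda$. Then $\operatorname{tr}B/b\le1+1/\lambda\le1+m$, and the claim follows. The bound is independent of the dimension, so it passes to Hilbert space by projecting onto increasing finite-dimensional subspaces. ∎

The correction depends on the sample, so we also need a uniform bound. We use the classical double-sample and sample-compression arguments. The real weights are handled by Warren's bound, in the form given in [17]: $h\ge k$ polynomials of degree at most $\Delta$ in $k$ variables have at most $(C\Delta h/k)^k$ sign patterns in $\{-,0,+\}^h$.

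**Lemma 5.** *Fix a direction map $u$, an integer $k\ge1$ and $L\ge1/\theta$. Let $S$ consist of $m$ independent draws from $D$. With probability at least $1-\delta$, every $R=\operatorname{Res}(u(S);t)$ that has at most $k$ nonzero weights and has $\operatorname{exc}(u^R,S,L)=0$ satisfies*
$$\operatorname{exc}(u^R,D,\kappa^5L/m)\le\mu':=C\,\frac{k\ln(m/\theta)+\ln(1/\delta)}{\theta m}.$$

*Proof.* We may assume $k\le m$, since otherwise $\mu'\ge1$. Draw a second sample $S'$ of size $m'=\lceil m/\theta\rceil$. Let $W$ be the combined sample and $p=m+m'\le\kappa m'$ its size.

Suppose the conclusion fails for $S$, and fix a witness $R$. Apply Lemma 4(a) to $S'$ with $t=1/\theta$, and use monotonicity of the excess. With probability at least $1/2$ over $S'$,
$$\operatorname{exc}(u^R,S,L)=0\quad\text{and}\quad\operatorname{exc}(u^R,W,\kappa^3Lp/m)\ge p\mu'/\kappa^2-1/\theta.\tag{10}$$
It suffices to show that (10) holds for some such $R$ with probability at most $\delta/2$. Condition on the multiset $W$. Then $S$ is drawn from $W$ without replacement.

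Consider all maps $u^R$ obtained from at most $k$ nonzero weights on $W$. We claim that there are $p^{O(k)}$ representatives among them such that every Gram matrix on $W$ in this family is within $1$, in operator norm, of that of a representative.

There are at most $(2p+1)^k$ ways to choose the support and its infinite part. Fix one, use the notation of (5), and put $v_a=\Pi u(a)$ for $a\in W$. Taking determinants within the span of $u(W)$,
$$u(a)^TRu(b)=\frac{H_{ab}(t)}{\det M},\qquad H_{ab}(t)=\det(M+v_bv_a^T)-\det M.$$
Each $H_{ab}$ has degree at most one in each finite weight, and so total degree at most $k$. The Gram entry $u^R(a)\cdot u^R(b)$ is zero if $H_{ab}=0$, and is $H_{ab}/\sqrt{H_{aa}H_{bb}}$ otherwise. It is therefore determined to within $1/p$ by the signs of
$$H_{ab}\quad\text{and}\quad p^2H_{ab}^2-j^2H_{aa}H_{bb}\quad(1\le j\le p).$$
These $O(p^3)$ polynomials have degree at most $2k$, and hence $p^{O(k)}$ sign patterns. Taking one representative for each pattern proves the claim.

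On a sample with Gram matrix $G$, a function $g$ is feasible at level $\Lambda$ exactly when $\|\operatorname{diag}(\sqrt g)\,G\operatorname{diag}(\sqrt g)\|\le\Lambda$. Passing to a representative changes this norm by at most $1$. Also $\Lambda+1\le\kappa\Lambda$ for all $\Lambda\ge L$. So (10) implies that some representative $\bar u$ has
$$\operatorname{exc}(\bar u,S,\kappa L)=0\quad\text{and}\quad\operatorname{exc}(\bar u,W,\kappa^2Lp/m)\ge p\mu'/\kappa^2-1/\theta.$$
The second condition depends only on $W$. For a representative that satisfies it, apply Lemma 4(a) to the uniform distribution on $W$, with $\lambda=\kappa^2L/m$ and $t=m\mu'/\kappa^3-2/\theta$. The first condition then has probability at most $\exp(2-\theta m\mu'/8)$. A union bound over the representatives finishes the proof. ∎

**Theorem 1.** *Given black-box access to $K$ and $N$ unlabeled examples, with $N$ as in (1), one can compute in polynomial time $O(1/(\varepsilon\gamma^2))$ landmarks and weights such that, with probability at least $1-\delta$, the mapping (6) is $(\gamma,\varepsilon,0)$-faithful.*

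*Proof.* Set
$$s=\lceil\log_2(2/\varepsilon)\rceil,\qquad\lambda_0=2^{-14}\varepsilon\gamma^2,\qquad m=\Big\lceil\frac{Cs^4}{\lambda_0}\ln\frac1{\varepsilon\gamma\delta}\Big\rceil,\qquad N=sm.$$
Put $\mu_j=2^{-j}$, and for $0\le j<s$ put
$$\theta_j=\frac{1/s+2^{-j/2}}{10},\qquad\kappa_j=\frac1{1-\theta_j},\qquad\lambda_{j+1}=\kappa_j^{11}\lambda_j.$$
Since $\sum_j\theta_j<1/2$, we have $\prod_j\kappa_j\le2$. Hence $\lambda_s\le\varepsilon\gamma^2/8$, and $\lambda_j\le\mu_j$ for $j<s$.

We construct residual operators $Q_j$ with
$$\operatorname{exc}(\phi^{Q_j},D,\lambda_j)\le\mu_j.\tag{11}$$
This holds for $Q_0=I$.

*One round.* Assume (11). Write $u=\phi^{Q_j}$, $\theta=\theta_j$, $\kappa=\kappa_j$ and $L=\kappa m\lambda_j\ge1/\theta$. Draw a fresh sample $S$ of size $m$. We apply Lemmas 4(b) and 5 to it, each with failure probability $\delta/(2s)$.

By Lemma 4(b), $\operatorname{exc}(u,S,L)\le2m\mu_j$. Solving this semidefinite program to additive accuracy $1$ gives a feasible $g$ with $\sum_i(1-g_i)\le3m\mu_j$. If it does not, we stop and report failure. Lemma 3 now gives $R_j=\operatorname{Res}(u(S);t)$ with
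$$\operatorname{exc}(u^{R_j},S,\kappa^3L)=0,\qquad\operatorname{tr}(I-R_j)\le\frac{3\mu_j}{\theta_j\lambda_j}.\tag{12}$$
Put $Q_{j+1}=Q_j^{1/2}R_jQ_j^{1/2}$. Two applications of (4) show that this is again a residual operator on the examples. Old examples keep their weights. A new example $x_i$ gets weight $t_i/q_i$, where $q_i=\phi(x_i)^TQ_j\phi(x_i)$, or weight $0$ if $q_i=0$.

By Lemma 2(b), $R_j$ is $\kappa$-close to an operator $\tilde R=\operatorname{Res}(u(S);\tilde t)$ with $O(\mu_j/(\theta^3\lambda_j))$ nonzero weights. Lemma 2(a) gives $\operatorname{exc}(u^{\tilde R},S,\kappa^4L)=0$. Since $\theta\ge1/(10s)$, Lemma 5 and our choice of $m$ give
$$\operatorname{exc}(u^{\tilde R},D,\kappa^9L/m)=O\Big(\frac{\mu_j\ln(ms/\delta)}{\theta^4\lambda_jm}\Big)\le\frac{\mu_j}2.$$
By Lemma 2(a) again, the same bound holds for $u^{R_j}$ at level $\kappa^{10}L/m=\lambda_{j+1}$. The maps $u^{R_j}$ and $\phi^{Q_{j+1}}$ have the same inner products, so (11) holds for $j+1$.

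*The output.* With probability at least $1-\delta$, all rounds succeed. Since $Q_j\preceq I$, we have $\operatorname{tr}(Q_j-Q_{j+1})\le\operatorname{tr}(I-R_j)$. So (12) gives
$$\operatorname{tr}(I-Q_s)\le\sum_{j<s}\frac{3\mu_j}{\theta_j\lambda_0}\le\frac{30}{\lambda_0}\sum_{j\ge0}2^{-j/2}=O\Big(\frac1{\varepsilon\gamma^2}\Big).$$
Apply Lemma 2 to $Q_s$ with $\theta=1/2$. The result is a residual operator $Q$ on $O(1/(\varepsilon\gamma^2))$ landmarks with $\operatorname{exc}(\phi^Q,D,\varepsilon\gamma^2/4)\le\varepsilon/2$. By Lemma 1, the mapping (6) adds at most $\varepsilon$ to the error at every margin $\gamma'\ge\gamma$, for every labeling.

*Running time.* All inner products used are obtained from the sample's kernel matrix by linear algebra. The semidefinite program, and the submodular minimization that finds $J$ in Lemma 3, take polynomial time [21]. It remains to count the updates in Lemma 3.

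At any moment of round $j$, write the current operator $Q'=Q_j^{1/2}RQ_j^{1/2}$ in the form (5), as $M_0^{-1}\Pi_0$ with weights $\omega_i$. Put $\psi_i=\Pi_0\phi(x_i)$. Let $Z$ be a set of new indices with positive finite weights. For $i\in Z$ we have $t_i\rho_i=\omega_i\psi_i^TM_0^{-1}\psi_i$. Also $\operatorname{rank}(v_Z)=\operatorname{rank}(\psi_Z)$, since both equal the rank of $(\phi(x_a)^TQ'\phi(x_b))_{a,b\in Z}$.

The Gram matrix of a basis chosen from $\psi_Z$ is a Schur complement in a nonsingular principal submatrix of the kernel matrix. Its eigenvalues are therefore at least $\sigma$, and so are the nonzero eigenvalues of $\sum_{i\in Z}\psi_i\psi_i^T$.

Put $\Gamma=30sN/\sigma$, and let $a\ge1$ be at least every old finite weight. Suppose that no weight lies in $(a,\Gamma a]$, but the set $Z$ of indices with finite weight above $\Gamma a$ is nonempty. With $A=\sum_{i\in Z}\omega_i\psi_i\psi_i^T$ we have $M_0\preceq A+2NaI$. Thus
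$$\sum_{i\in Z}t_i\rho_i=\operatorname{tr}(AM_0^{-1})\ge\frac{\operatorname{rank}(v_Z)}{1+2N/(\Gamma\sigma)}>\frac{\operatorname{rank}(v_Z)}{\kappa_j},$$
contradicting (8).

So there is no such gap. A round has only $m$ new weights, so it multiplies the maximum of $1$ and the finite weights by at most $\Gamma^m$. Hence the finite weights always satisfy $t_i\le\omega_i\le\Gamma^N$. Each update of an index after its first multiplies $h_i\ge1$ by at least $\kappa_j$. So each index is updated $O(sN\log\Gamma)$ times. ∎

## 5 A mapping into fewer dimensions

If a small loss of margin is acceptable, a random projection makes the dimension logarithmic in $1/\varepsilon$, as in [2]. We need the projection to work for all targets at once. Following [4], we preserve the lengths of convex combinations of examples and then find a separator by duality. To handle a distribution, we use the reduced convex hulls of [6]. We control these with Gordon's theorem, which was applied to separability in [3].

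**Theorem 2 (Gordon [20]).** *Let $T$ be a nonempty closed set of unit vectors in $\mathbb R^n$, and let $w(T)=\mathbb E\sup_{y\in T}\xi\cdot y$ for a standard Gaussian vector $\xi$. If $G$ is a $d\times n$ matrix of independent standard Gaussians and $t>0$, then with probability at least $1-e^{-t^2/2}$,*
$$\min_{y\in T}|Gy|\ge\sqrt{d-1}-w(T)-t.$$

**Lemma 6.** *Fix $F_1:X\to\mathbb R^n$ and $0<\eta<1$. Let $A$ be a $d\times n$ matrix of independent $N(0,1/d)$ entries, where $d\ge C\eta^{-2}(\gamma^{-2}\ln\frac1\varepsilon+\ln\frac1\delta)$. With probability at least $1-\delta$, for every labeling $P$, every $\gamma'\in[\gamma,1]$ and every unit $w\in\mathbb R^n$, there is a unit $v$ with*
$$\operatorname{err}_{(1-\eta)\gamma'}(v,AF_1,P)\le\operatorname{err}_{\gamma'}(w,F_1,P)+2\varepsilon.$$

*Proof.* Let $u=F_1/|F_1|$, with $0/0=0$, and let
$$\mathcal K=\{\mathbb E_D[au]\ :\ a:X\to[-1/\varepsilon,1/\varepsilon],\ \mathbb E|a|\le1\}.$$
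This is a compact convex set containing $0$. For $\tau=\sqrt{2\ln(1/\varepsilon)}$,
$$\mathbb E_\xi\sup_{y\in\mathcal K}\xi\cdot y\le\tau+\varepsilon^{-1}\,\mathbb E_{\xi,x}\big(|\xi\cdot u(x)|-\tau\big)_+\le\tau+\varepsilon^{-1}e^{-\tau^2/2}=\tau+1.$$
The set $T=\{y/|y|:y\in\mathcal K,\ |y|\ge\gamma\}$ lies in $\mathcal K/\gamma$. So by Theorem 2, with probability at least $1-\delta/2$,
$$|Ay|\ge(1-\eta/2)|y|\quad\text{for all $y\in\mathcal K$ with $|y|\ge\gamma$}.\tag{13}$$
For each $x$, Gaussian concentration gives $\Pr_A[|Au(x)|>1+\eta/2]\le e^{-d\eta^2/8}\le\varepsilon\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\Pr_x[|Au(x)|>1+\eta/2]\le\varepsilon.\tag{14}$$

Assume (13) and (14), neither of which involves the labels. Fix $P$, $\gamma'$ and $w$, and let $G=\{\ell\,w\cdot u\ge\gamma'\}$. If $\Pr[G]\le\varepsilon$ there is nothing to prove. Otherwise
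$$\mathcal C=\{\mathbb E[a\ell u]:0\le a\le\mathbf 1_G/\varepsilon,\ \mathbb Ea=1\}$$
is a nonempty compact convex subset of $\mathcal K$, and its elements have length at least $\gamma'$. Let $v$ be the direction of the shortest vector in $A\mathcal C$. By (13), $v\cdot Ay\ge(1-\eta/2)\gamma'$ for all $y\in\mathcal C$.

Let $B$ be the part of $G$ on which $\ell\,v\cdot Au<(1-\eta/2)\gamma'$. If $\Pr[B]\ge\varepsilon$, then $a=\mathbf 1_B/\Pr[B]$ contradicts the last inequality. So $\Pr[B]<\varepsilon$. The lemma follows from (14) and $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. ∎

**Theorem 3 (Main theorem).** *Let $0<\gamma\le1$, $0<\varepsilon,\delta\le1/2$ and $0\le\eta<1$. Given black-box access to $K$ and $N$ unlabeled examples from $D$, with $N$ as in (1), one can construct in polynomial time a mapping $F:X\to\mathbb R^d$, with $d$ as in (2), that is $(\gamma,\varepsilon,\eta)$-faithful with probability at least $1-\delta$. The vector $F(x)$ is a linear function of the values $K(x,x_i)$ at $O(1/(\varepsilon\gamma^2))$ landmarks.*

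*Proof.* If $\eta=0$, or if the first term in (2) is the smaller, use Theorem 1. Otherwise let $F_1$ be given by Theorem 1 with parameters $\varepsilon/2$ and $\delta/2$. Take $F=AF_1$, with $A$ given by Lemma 6 with parameters $\varepsilon/4$ and $\delta/2$. ∎

Lemma 6 can also be applied to the first mapping of [2]. This gives the guarantee of their main theorem, with their number of examples, in dimension $O(\gamma^{-2}\log\frac1\varepsilon+\log\frac1\delta)$. Applied to the uniform distribution on $p$ points with $\varepsilon=1/(3p)$, it replaces the factor $\eta^{-4}$ of [4] by $\eta^{-2}$.

## 6 On the necessity of these costs

We first show that keeping the full margin rules out a dimension logarithmic in $1/\varepsilon$, however the mapping is computed. The example is the class of singletons, whose optimal margin was studied in [22].

**Proposition 1.** *For $\varepsilon\le1/4$ there are $K$ and $D$ such that, for all $0\le\eta\le1/2$, every $(1/3,\varepsilon,\eta)$-faithful mapping into $\mathbb R^d$ has $d+1\ge1/(54\varepsilon+5\eta)$.*

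*Proof.* Let $p=\lceil1/\varepsilon\rceil-1$, let $D$ be uniform on $\{1,\dots,p\}$, and let $\phi(i)=(e_0+\sqrt2e_i)/\sqrt3$. The target that is positive only on $i$ has margin $1/3$, by the vector $(-e_0+\sqrt2e_i)/\sqrt3$.

Each point has mass above $\varepsilon$, so a faithful mapping can make no errors on these targets. With $c=(1-\eta)/3$, there are thus unit vectors $v_i,f_j\in\mathbb R^d$ such that $B_{ij}=v_i\cdot f_j$ satisfies $B_{ii}\ge c$, and $B_{ij}\le-c$ for $i\ne j$. Put $E=\sum_{i\ne j}|B_{ij}+c|$.

The matrix $O=I-\frac2p\mathbf 1\mathbf 1^T$ is orthogonal, so Cauchy–Schwarz gives
$$p\ge\sum_{i,j}O_{ij}B_{ij}\ge(3p-4)c+2E/p.$$
Hence $E\le\eta p^2/2+2p/3$. The matrix $B'=B+c\mathbf 1\mathbf 1^T$ has rank at most $d+1$ and trace at least $p/3$. Its off-diagonal entries lie in $[-1,0]$, so $\|B'\|_F^2\le16p/9+E\le3p+\eta p^2/2$. Now use $(\operatorname{tr}B')^2\le\operatorname{rank}(B')\|B'\|_F^2$ and $p\ge1/(2\varepsilon)$. ∎

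Next, call $F$ a *landmark mapping* if $F(x)$ is a function, not necessarily linear, of the values $K(x,x_i)$ at a fixed list of landmarks. The mappings of [2] and of this paper are of this kind.

**Proposition 2.** *For $\gamma\le1/4$ and $\varepsilon\le1/64$ there are $K$ and $D$ with the following properties, for every $0\le\eta<1$. Every $(\gamma,\varepsilon,\eta)$-faithful landmark mapping has $\Omega(1/(\varepsilon\gamma^2))$ landmarks. If the landmarks are selected from $N$ independent examples and the mapping is faithful with probability at least $1/2$, then $N=\Omega(\frac1{\varepsilon\gamma^2}\log\frac1\varepsilon)$.*

*Proof.* Let $k=\lfloor1/(10\gamma^2)\rfloor\ge1$ and $p=\lfloor k/(2\varepsilon)\rfloor$. Let $D$ be uniform on $X=\{1,\dots,p\}$, and let $\phi(i)=(e_0+e_i)/\sqrt2$. A target that is positive exactly on a $k$-set $T$ has margin $1/\sqrt{2+8k}\ge\gamma$, in the direction $-e_0+2\sum_{i\in T}e_i$.

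All points that are not landmarks have the same image. If there are at least $2k$ of them, choose $T$ among them. Every separator then errs on at least $k$ points, which have mass $k/p>\varepsilon$. So a faithful mapping has more than $p-2k$ landmarks.

The number of points missed by $N$ examples has mean $p(1-1/p)^N\ge pe^{-N/(p-1)}$. Its variance is at most its mean, since the events of missing two given points are negatively correlated. If the mean is at least $8k$, Chebyshev's inequality shows that at least $2k$ points are missed with probability at least $7/9$. Therefore $N>(p-1)\ln(p/(8k))$. ∎

## 7 Discussion and Open Problems

Once an $\varepsilon$ fraction of the data may be given up, a kernel can be replaced by $O(1/(\varepsilon\gamma^2))$ explicit features with no decrease in any margin of size at least $\gamma$. The features need not approximate the kernel closely. It is enough that the directions they discard are spread out.

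Some gaps remain. Our number of examples exceeds the bound of Proposition 2 by a factor of $\log^4\frac1\varepsilon\log\frac1{\varepsilon\gamma\delta}$. We do not know whether, for a single target, the full margin can be kept with exactly the sample size of [2]. We have also not removed $\log(1/\sigma)$ from the running time, or analyzed the construction in finite precision.

The main question left open is the exact trade-off between margin and dimension. Proposition 1 settles the dependence on $\varepsilon$ when $\eta=0$ and $\gamma=1/3$. Is dimension $\Omega(1/(\varepsilon\gamma^2))$ needed for the full margin when $\gamma$ is small? For $\eta>0$, is the right factor $1/\eta$, $1/\eta^2$, or something between them?
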